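\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dprod}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{Deterministic Weighted Classification with Arbitrary Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the Bayes optimal classifiers of multiclass and multioutput metrics defined on the confusion tensor. Existing characterizations by weighted classifiers either restrict the metric or randomize between several classifiers. We show that neither is needed once a class may own two rows of the loss matrix. If the conditional class probabilities put no mass on hyperplanes, every feasible confusion tensor with $K$ classes is attained by a deterministic weighted classifier with $2K-1$ rows per output, using linear tie-breaking for boundary tensors. The number $2K-1$ is optimal for every such distribution. With $K^2$ rows the assumption weakens to the absence of atoms, which is necessary. We also give a polynomial-time rounding procedure, which yields a consistent deterministic plug-in estimator for every continuous metric.
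\end{abstract}

\section{Introduction}

A weighted classifier multiplies the vector of class probabilities by a loss matrix and predicts the class with the smallest result. Such rules are Bayes optimal for many metrics in binary~\cite{koyejo14}, multiclass~\cite{narasimhan15} and multilabel~\cite{koyejo15} classification. Wang, Li, Yan and Koyejo~\cite{wang19} gave a common account of these results for multioutput problems. Their main theorem assumes that the class probabilities have a density, and it provides a weighted Bayes classifier when the optimal confusion tensor minimizes a linear loss. For the remaining metrics, they propose a random mixture of two weighted classifiers.

General treatments of complex metrics and constraints have continued to rely on randomization~\cite{narasimhan24,yang20}, although a classifier that answers the same query in different ways is often unacceptable~\cite{cotter19}. This leads us to ask: {\it how large must a single deterministic weighted classifier be in order to be Bayes optimal for every metric?} We answer this question exactly. With $K$ classes, the loss matrix needs $2K-1$ rows: one for a class of our choice and two for each other class. Equivalently, if $\eta(x)$ is the vector of class probabilities, it is enough to consider the rules
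\begin{equation}\label{eq:rule}
h(x)=\argmin_{k\in[K]}\;\Big\{\dprod{L_k,\eta(x)}-\big|\dprod{V_k,\eta(x)}\big|\Big\},\qquad V_K=0,
\end{equation}
and their limits. The classical weighted classifier is the case $V=0$.

The main difficulty is ties. For a fixed $V$, convex duality supplies a matrix $L$ matching any interior confusion matrix. However, rows of different classes may then coincide, and the classifier has to randomize between them. We use the Borsuk--Ulam theorem for products of spheres to find a $V$ for which all rows are distinct.

\paragraph{\bf Main contributions:}
\begin{enumerate}
\item We show that every Bayes optimal confusion tensor, for any metric and under any constraints on the confusion tensor, is attained deterministically with $2K-1$ rows per output (Theorem~\ref{thm:main}). This removes both the condition on the metric and the randomization in~\cite{wang19}, under a weaker assumption on the data.
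\item We prove a matching lower bound for every distribution (Theorem~\ref{thm:lower}). For an optimum that minimizes a loss matrix with $g$ distinct rows, the sharp bound is $2K-g$. The classical weighted classifier corresponds to $g=K$.
\item We show that deterministic weighted classifiers attain all feasible confusions if and only if the class probabilities have no atoms, in which case $K^2$ rows suffice (Theorem~\ref{thm:atomless}).
\item We round any randomized labeling of a sample to a classifier with $2K-1$ rows in polynomial time, and we bound the regret of the resulting estimator for every continuous metric (Theorem~\ref{thm:regret}).
\end{enumerate}

\subsection{Related Work}

Narasimhan et al.~\cite{narasimhan15} obtain deterministic weighted Bayes classifiers for differentiable monotonic multiclass metrics. The role of distinct rows in that argument is explicit in~\cite[Lemma 19]{ramaswamy15}. Yang et al.~\cite{yang20} use mixtures of two weighted classifiers for fairness constraints. Narasimhan et al.~\cite{narasimhan24} treat general metrics and constraints through randomized combinations of weighted classifiers. Singh and Khim~\cite{singh22} remove all assumptions on the distribution for monotonic binary metrics by randomizing at the threshold.

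Dvoretzky, Wald and Wolfowitz~\cite{dww51} showed that, without atoms, \emph{some} measurable deterministic rule matches finitely many integrals of a randomized rule. Their theorem places no bound on the complexity of that rule. Cotter et al.~\cite{cotter19} approximate a stochastic classifier by hashing the input. We instead identify an optimal parametric family that matches it exactly.

The geometry of feasible confusions also appears in clustering and in information design, where the decision regions of a weighted classifier are called a power diagram~\cite{aha98,brieden12,kleiner24}. The closest result is due to Whitmeyer~\cite{whitmeyer26}, who also reports independent work by Bourne et al. It identifies the \emph{extreme} feasible vectors of cell barycenters with hierarchical power diagrams. Our recursion along faces follows that argument, and our contribution is the treatment of the non-extreme points. In dimension one, which includes $K=2$, representations by nested intervals are known from Candogan and Strack~\cite{candogan23}. The general strategy of fixing some parameters of a power diagram by convex optimization and the others by equivariant topology comes from work on convex equipartitions, e.g.~\cite{soberon12}.

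\section{Problem Setup and Notation}

There are $M$ outputs, each with $K\ge2$ classes, and $(X,Y)$ has distribution $\bP$ on $\mathcal X\times[K]^M$. Let $\Delta(I)$ be the probability simplex on a finite set $I$, and let $\Delta=\Delta([K])$. The class probabilities $\eta^m(x)\in\Delta$ are $\eta^m_\ell(x)=\bP(Y_m=\ell\mid X=x)$, and $\mu_m$ is the law of $\eta^m(X)$. A randomized classifier is a measurable map $h=(h^1,\dots,h^M):\mathcal X\to\Delta^M$. Its confusion tensor has slices
\[
C_m(h)=\bE\big[h^m(X)\,\eta^m(X)^\top\big]\in[0,1]^{K\times K},
\]
whose rows are indexed by the predicted class. We identify a deterministic prediction $k$ with the basis vector $e_k$. The set of feasible confusion tensors is $\cC$. Since the $h^m$ can be chosen separately, $\cC=\cC_1\times\dots\times\cC_M$, however the outputs are correlated.

\paragraph{Performance Metrics}
A metric is a real function $\Psi$ of the confusion tensor. We put $\cU_\Psi(h)=\Psi(C(h))$ and $\cU^*_\Psi=\sup_{C\in\cC}\Psi(C)$. The regret of $h$ is $\cU^*_\Psi-\cU_\Psi(h)$, and $h$ is Bayes optimal if its regret is zero. Micro- and macro-averaged metrics are special cases.

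\paragraph{Notation}
The $k$th row of a matrix $L$ is $L_k$. We write $\dprod{\cdot,\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm of vectors or matrices, and $\norm{\cdot}_1$ for the entrywise $\ell_1$ norm. The all-ones vector is $\one$. Because $\dprod{\one,z}=1$ on $\Delta$, every affine function on $\Delta$ is the restriction of a linear one.

\section{Deterministic Bayes Optimal Multioutput Classifiers}

This section describes the classifiers needed to reach every point of $\cC$. The proofs are in Appendices~\ref{app:main} and~\ref{app:atomless}.

\subsection{Properties of Confusion Tensors}

For a finite Borel measure $\nu$ on $\Delta$ and a nonempty $I\subseteq[K]$, define
\[
\cC_I(\nu)=\Big\{\int h(z)z^\top d\nu(z)\;:\;h:\Delta\to\Delta(I)\text{ measurable}\Big\}.
\]
We call the integral the confusion matrix of $h$ under $\nu$. Conditioning on $\eta^m(X)$ shows that $\cC_m=\cC_{[K]}(\mu_m)$. Given a measurable choice of nonempty sets $S(z)\subseteq I$, let $\cC(\nu,S)$ be the subset obtained from those $h$ with $h(z)$ supported on $S(z)$ almost everywhere (a.e.). The following lemma is standard.

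\begin{lemma}[Linear minimization]\label{lem:linear}
The set $\cC(\nu,S)$ is convex and compact. The minimum of $\dprod{L,\cdot}$ over it is $\int\min_{k\in S(z)}\dprod{L_k,z}\,d\nu$. An admissible $h$ attains this value if and only if $h(z)$ is supported on $\argmin_{k\in S(z)}\dprod{L_k,z}$ a.e.
\end{lemma}

The set $\cC_I(\nu)$ lies in the affine space $A_I(\nu)=\{C:\sum_{k\in I}C_k=\int z\,d\nu\}$. We call $C$ \emph{inner} if it is an interior point of $\cC_I(\nu)$ within $A_I(\nu)$. We call $\nu$ \emph{diffuse} if $\nu\{z:\dprod{v,z}=0\}=0$ for all $v\ne0$. The next lemma is the main step of the paper.

\begin{lemma}[Inner confusions]\label{lem:inner}
Let $\nu$ be diffuse, let $I=[n]$ with $2\le n\le K$, and let $C\in\cC_I(\nu)$ be inner. There are $L,V\in\bR^{n\times K}$ with $V_n=0$ such that the $2n-1$ vectors $L_1\pm V_1,\dots,L_{n-1}\pm V_{n-1},L_n$ are pairwise distinct, and the rule $z\mapsto\argmin_k\{\dprod{L_k,z}-|\dprod{V_k,z}|\}$ has confusion matrix $C$ under $\nu$.
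\end{lemma}

\subsection{Weighted Bayes Optimal Classifiers}

\begin{assumption}\label{ass:diffuse}
Each $\mu_m$ is diffuse.
\end{assumption}

The absolute continuity assumed in~\cite{wang19} implies Assumption~\ref{ass:diffuse}. The latter is strictly weaker: for example, it allows $\eta^m(X)$ to lie on a curve that meets every hyperplane finitely often.

\begin{definition}[Weighted classifier with $R$ rows]\label{def:weighted}
A weighted classifier with $R$ rows consists of labels $\lambda:[R]\to[K]$ and loss matrices $L^1,\dots,L^T\in\bR^{R\times K}$, called levels. Given $z=\eta^m(x)$, it keeps the rows $r$ minimizing $\dprod{L^1_r,z}$, then those among them minimizing $\dprod{L^2_r,z}$, and so on. It selects the surviving row $r$ of least index and predicts $\lambda(r)$. It is \emph{plain} if $T=1$.
\end{definition}

These classifiers are deterministic, and the levels after the first only break ties. The weighted classifiers of~\cite{wang19} are plain, with one row per class. Rule~\eqref{eq:rule} is plain, with rows $L_k\pm V_k$ for each class $k<K$ and the row $L_K$ for class $K$. Every weighted classifier is a limit of plain ones with the same labels: at each $z$ it agrees with the plain classifier of $L^1+\epsilon L^2+\dots+\epsilon^{T-1}L^T$ for all small $\epsilon>0$.

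\begin{theorem}[Two rows per class]\label{thm:main}
Under Assumption~\ref{ass:diffuse}, let $C^*\in\cC$ and $m\in[M]$.
\begin{enumerate}
\item[(a)] $C^*_m$ is the confusion matrix of a weighted classifier with at most $2K-1$ rows: one for any prescribed class and at most two for each other class.
\item[(b)] If $C^*_m$ is in the relative interior of $\cC_m$, it is the confusion matrix of a plain classifier of the form~\eqref{eq:rule} whose ties have probability zero.
\item[(c)] If $C^*_m$ minimizes $\dprod{L,\cdot}$ over $\cC_m$ and $L$ has $g$ distinct rows, then $2K-g$ rows suffice, and every row labeled $k$ can be given the first level $L_k$.
\end{enumerate}
\end{theorem}

For $g=K$, part (c) returns the classifier $\argmin_k\dprod{L_k,\eta^m(x)}$ of~\cite[Theorem 1]{wang19}. Part (a) replaces the mixture in~\cite[Corollary 2]{wang19}. There are still two losses for each class, but the classifier uses the smaller one instead of drawing one at random. Part (a) and the density of the relative interior of $\cC$ give the following corollary.

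\begin{corollary}[All metrics]
Under Assumption~\ref{ass:diffuse}, whenever a metric attains its maximum over $\cC$, or over a subset of $\cC$ defined by constraints, it does so at a weighted classifier with at most $2K-1$ rows per output. If $\Psi$ is continuous on $\cC$, then $\cU^*_\Psi$ is the supremum of $\cU_\Psi$ over classifiers that use a rule~\eqref{eq:rule} for each output.
\end{corollary}

Neither the number of rows nor their distribution among the classes can be reduced.

\begin{theorem}[Optimality]\label{thm:lower}
Fix $m\in[M]$.
\begin{enumerate}
\item[(a)] For any $\bP$, let $C^\circ\in\cC_m$ be the confusion matrix of the uniform random guess. A weighted classifier attaining $C^\circ$ has a row for every class, and at least two rows for all classes but one. In particular, it has at least $2K-1$ rows.
\item[(b)] Under Assumption~\ref{ass:diffuse}, let $L$ have $g$ distinct rows, each of which minimizes $\dprod{L_k,\eta^m(X)}$ with positive probability. Then some minimizer $C^\circ$ of $\dprod{L,\cdot}$ over $\cC_m$ is at positive distance from the set of confusion matrices of weighted classifiers with fewer than $2K-g$ rows.
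\end{enumerate}
\end{theorem}

In part (b), all these smaller classifiers have regret bounded away from zero for the smooth concave metric $\Psi(C)=-\norm{C_m-C^\circ}^2$. The choice $L=0$ gives $g=1$. Hence, for every distribution satisfying Assumption~\ref{ass:diffuse}, there is a metric for which no estimator limited to $2K-2$ rows in $\eta^m$ is consistent.

\subsection{Monotonic Metrics}

Call a metric on $[0,1]^{M\times K\times K}$ monotonic if it is non-decreasing in the diagonal entries and non-increasing in the off-diagonal entries of each slice. For such metrics, our proof needs no additional rows and no differentiability.

\begin{proposition}\label{prop:monotone}
Under Assumption~\ref{ass:diffuse}, every upper semicontinuous monotonic metric has a Bayes optimal weighted classifier with one row per class for each output.
\end{proposition}

Example~\ref{ex:monotone} shows that monotonic metrics can require all $2K-1$ rows when Assumption~\ref{ass:diffuse} fails.

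\subsection{Distributions without Atoms}

Assumption~\ref{ass:diffuse} fails, for instance, if some class is impossible on a region of positive probability. The next theorem gives the weakest condition under which a deterministic representation survives.

\begin{theorem}[Necessary and sufficient condition]\label{thm:atomless}
Fix $m\in[M]$.
\begin{enumerate}
\item[(a)] If $\mu_m$ has no atoms, every element of $\cC_m$ is attained by a weighted classifier with at most $K^2$ rows.
\item[(b)] If in addition every hyperplane has $\mu_m$-measure $0$ or $1$, then $2K-1$ rows suffice.
\item[(c)] If $\mu_m$ has an atom, some element of $\cC_m$ is attained by no deterministic function of $\eta^m(x)$.
\end{enumerate}
\end{theorem}

The hypothesis of (b) is the regularity condition of~\cite{whitmeyer26}. It holds when $X$ has a density on a connected open set on which $\eta^m$ is real analytic and nonconstant. This includes multinomial logistic models with any number of features. The bound in (b) is optimal by Theorem~\ref{thm:lower}(a).

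\section{A Rounding Algorithm for Continuous Metrics}\label{sec:algorithm}

The proof of Lemma~\ref{lem:inner} is not constructive. On a sample, however, the same total number of rows can be reached by linear programming, if a class is allowed more than two of them.

\begin{proposition}[Rounding]\label{prop:round}
Let $N\ge K$. Let $z_1,\dots,z_N\in\Delta$ have distinct first coordinates, with any $K$ of them linearly independent, and let $p_1,\dots,p_N\in\Delta$. One can find a weighted classifier $f$ with at most $2K-1$ rows such that
\[
\Big\lVert\sum_{i=1}^N\big(f(z_i)-p_i\big)z_i^\top\Big\rVert_1\le3K^3 .
\]
For rational inputs, the running time is polynomial in the input size.
\end{proposition}

The procedure is given in Appendix~\ref{app:round}. It leads to a plug-in estimator that takes an estimate $\widehat\eta$, fitted on separate data, and unlabeled i.i.d.\ instances $x_1,\dots,x_N$.
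\begin{enumerate}
\item For $p=(p^m_i)\in\Delta^{MN}$, let $\widehat C_m(p)=\frac1N\sum_ip^m_i\,\widehat\eta^m(x_i)^\top$. Find $p$ maximizing $\Psi(\widehat C(p))$ to within $\gamma\ge0$.
\item For each $m$, apply Proposition~\ref{prop:round} to the points $\widehat\eta^m(x_i)$ and labels $p_i^m$ to obtain $f^m$. Output $\widehat h^m=f^m\circ\widehat\eta^m$.
\end{enumerate}
Step 1 is a convex program if $\Psi$ is concave, and it reduces to linear programming if $\Psi$ is fractional-linear. We make no claim about its cost for other metrics.

\begin{theorem}[Regret]\label{thm:regret}
Let $\Psi$ be continuous on the tensors whose slices are nonnegative and sum to one, with modulus of continuity $\omega$ for the norm $\max_m\norm{C_m}_1$. Suppose that each $\widehat\eta^m(X)$ has a diffuse law, and let $\varepsilon=\max_m\bE\norm{\widehat\eta^m(X)-\eta^m(X)}_1$. For $N\ge K$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
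\[
\cU^*_\Psi-\cU_\Psi(\widehat h)\le\gamma+2\,\omega\bigg(\varepsilon+c\sqrt{\frac{K^2\log K+\log(M/\delta)}{N}}+\frac{3K^3}{N}\bigg),
\]
where $c$ is an absolute constant.
\end{theorem}

The estimator is therefore consistent when $\varepsilon,\gamma\to0$ and $N\to\infty$. The regret bound in~\cite{wang19} concerns micro-averaged fractional-linear metrics and is stated with $MN$ in place of $N$. Theorem~\ref{thm:regret} covers all continuous metrics and claims no gain from the number of outputs. It assumes nothing about $\eta$. Its condition on $\widehat\eta$ can be met by an arbitrarily small perturbation whenever some real statistic of $X$ has no atoms (Appendix~\ref{app:regret}).

\section{Examples}

Three examples with $M=1$ show the role of the additional rows and levels.

\begin{example}[Boundary optima]
Let $K\ge3$ under Assumption~\ref{ass:diffuse}, and let $t$ be a median of $\eta_1(X)$. Take $L_1=e_1-t\one$ and $L_2=\dots=L_K=0$. Theorem~\ref{thm:lower}(b) gives a metric whose unique optimum minimizes the nonconstant loss $\dprod{L,\cdot}$, and so lies on the relative boundary of $\cC$, yet needs $2K-2>K$ rows. Thus the boundary condition of~\cite{wang19} yields a supporting loss, but does not by itself yield an optimal classifier with $K$ rows.
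\end{example}

\begin{example}[A monotonic metric that needs $2K-1$ rows]\label{ex:monotone}
Let $K\ge4$ and let $X$ be uniform on $[0,1]$. Put $\eta_1=\eta_2=X/2$ and $\eta_k=(1-X)/(K-2)$ for $k\ge3$. Theorem~\ref{thm:atomless}(b) applies. For each $k$, choose $k'\ne k$ with $\eta_{k'}=\eta_k$. With $C^\circ$ as in Theorem~\ref{thm:lower}(a), define
\[
\Psi(C)=\sum_k(C_{kk}-C_{kk'})-\frac12\sum_{k,\ell}C_{k\ell}-\frac18\norm{C-C^\circ}^2 .
\]
Its partial derivatives are at least $1/4$ on the diagonal and at most $-1/4$ elsewhere, so $\Psi$ is smooth, concave and strictly monotonic. On $\cC$ the first sum is $0$ and the second is $1$. The unique optimum is therefore $C^\circ$, which needs $2K-1$ rows.
\end{example}

\begin{example}[Tie-breaking]\label{ex:ties}
Let $\eta(X)$ be uniform on $\Delta$. Consider the rule that predicts the first $k<K$ with $\eta_k(x)<1/K$, and predicts $K$ if there is none. Any \emph{plain} classifier with the same confusion matrix has at least $2^{K-1}$ rows (Appendix~\ref{app:ties}). Tie-breaking therefore cannot be removed from Theorem~\ref{thm:main}(a) at polynomial cost.
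\end{example}

\section{Conclusion}

For diffuse class probabilities, exactly $2K-1$ rows per output are needed for a deterministic weighted classifier to be Bayes optimal for all metrics. Classifiers of this size can be learned consistently by rounding. For general distributions without atoms, we place the required number between $2K-1$ and $K^2$, and its exact value remains open. We also leave open whether rounding with two rows per class is possible in polynomial time.

\appendix

\section{Proofs of the Weighted Representation}\label{app:main}

The outputs can be treated separately, so we drop the index $m$ where possible.

\subsection{Proof of Lemma~\ref{lem:linear}}

The admissible $h$ form a closed, bounded, convex subset of $L^2(\nu;\bR^I)$, which is weakly compact. The set $\cC(\nu,S)$ is its image under a continuous linear map. The remaining claims follow by minimizing the integrand of $\int\sum_kh_k(z)\dprod{L_k,z}\,d\nu$ at each $z$. \qed

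\subsection{Proof of Lemma~\ref{lem:inner}}

We use the Borsuk--Ulam theorem for products of spheres.

\begin{lemma}[\cite{fadell88,ramos96}]\label{lem:bu}
Let $\phi=(\phi_1,\dots,\phi_r):(S^d)^r\to(\bR^d)^r$ be continuous. Suppose that, for each $j$, negating the $j$th argument negates $\phi_j$ and leaves the other $\phi_i$ unchanged. Then $\phi$ has a zero.
\end{lemma}

We work with the gain matrix $G=-L$.

\paragraph{Step 1: a family of convex programs.}
Let $G$ range over the $n\times K$ matrices with $G_n=0$. Let $V$ range over
\[
\mathcal V=\{V\in\bR^{n\times K}:\norm{V_k}=n-k\text{ for all }k\in[n]\}.
\]
Thus $V_n=0$, and $\mathcal V$ is a product of $n-1$ spheres of dimension $K-1$. Define
\[
F(G,V)=\int\max_{k\in[n]}\big\{\dprod{G_k,z}+|\dprod{V_k,z}|\big\}\,d\nu(z)-\dprod{G,C}.
\]
The function $F$ is jointly continuous, convex in $G$, and unchanged when any $V_k$ is negated.

Since $C$ is inner, there is $\rho>0$ with the following property. For every $G\ne0$, the matrix $C'\in A_I(\nu)$ with rows $C'_k=C_k+\rho G_k/\norm G$ for $k<n$ lies in $\cC_I(\nu)$. By Lemma~\ref{lem:linear},
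\[
F(G,V)\ge\int\max_k\dprod{G_k,z}\,d\nu-\dprod{G,C}\ge\dprod{G,C'-C}=\rho\norm G .
\]
Also $F(0,V)\le n\,\nu(\Delta)$, because $\norm z\le1$ on $\Delta$.

For $\tau>0$, let $G^\tau(V)$ be the unique minimizer of $F(G,V)+\tau\norm G^2$. Comparison with $G=0$ gives
\begin{equation}\label{eq:bounded}
\norm{G^\tau(V)}\le n\,\nu(\Delta)/\rho .
\end{equation}
If $V^{(i)}\to V$, every limit point of the bounded sequence $G^\tau(V^{(i)})$ is a minimizer for $V$. By uniqueness, $G^\tau$ is continuous on $\mathcal V$. Uniqueness also shows that $G^\tau(V)$ is unchanged when any $V_k$ is negated.

\paragraph{Step 2: choosing $V$.}
For $j<n$, put
\[
\phi_j(V)=\big(\dprod{V_j,\;G^\tau_j(V)-G^\tau_k(V)}\big)_{k=j+1,\dots,n}.
\]
This vector has $n-j\le K-1$ entries, and we pad it with zeros to length $K-1$. The map $\phi_j$ is odd in $V_j$ and even in every other row of $V$. Lemma~\ref{lem:bu} gives a common zero $V^\tau$ of $\phi_1,\dots,\phi_{n-1}$.

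By~\eqref{eq:bounded}, the pairs $(G^\tau(V^\tau),V^\tau)$ converge to some $(G,V)$ along a sequence $\tau\to0$. For every $G'$ we have
\[
F(G^\tau(V^\tau),V^\tau)\le F(G',V^\tau)+\tau\norm{G'}^2 .
\]
In the limit, $G$ minimizes $F(\cdot,V)$, and
\begin{equation}\label{eq:orth}
\dprod{V_j,G_j-G_k}=0\qquad\text{for all }j<k .
\end{equation}

\paragraph{Step 3: the rows are distinct.}
For $j<k$ and either sign, \eqref{eq:orth} gives
\[
\norm{G_j-G_k\pm V_j}\ge\norm{V_j}>\norm{V_k}.
\]
Hence $G_j\pm V_j\ne G_k\pm V_k$ for all choices of the two signs. Moreover, $G_j+V_j\ne G_j-V_j$ for $j<n$. The $2n-1$ rows are therefore pairwise distinct. Since $\nu$ is diffuse, for a.e.\ $z$ exactly one of them has the largest inner product with $z$. Let $f(z)$ be the class of that row.

\paragraph{Step 4: the confusion matrix.}
The integrand of $F(\cdot,V)$ is $1$-Lipschitz in the gain matrix. For a.e.\ $z$ it is differentiable at $G$, and its gradient with respect to $G_k$ is $z$ if $f(z)=k$ and $0$ otherwise. By dominated convergence, $F(\cdot,V)$ is differentiable at its minimizer $G$. Therefore
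\[
0=\nabla_{G_k}F(G,V)=\int_{\{f=k\}}z\,d\nu-C_k\qquad(k<n).
\]
So the confusion matrix of $f$ agrees with $C$ in the first $n-1$ rows. Both matrices lie in $A_I(\nu)$, so the last rows agree too. Taking $L=-G$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Stacking.}
Let $w_1,\dots,w_g\in\bR^K$ be distinct, and let $f_1,\dots,f_g$ be weighted classifiers. Their \emph{stack} has the rows and labels of all the $f_a$. On its first level, every row of $f_a$ is given the vector $w_a$. The later levels of that row are its levels in $f_a$, padded with zeros, and the order of the rows within $f_a$ is kept. The stack agrees with $f_a$ on
\[
E_a=\{z\in\Delta:\dprod{w_a,z}<\dprod{w_{a'},z}\text{ for all }a'\ne a\}.
\]

\paragraph{Splitting.}
Let $\nu$ be diffuse, and let $C$ minimize $\dprod{L,\cdot}$ over $\cC_I(\nu)$. Let $w_1,\dots,w_g$ be the distinct rows of $L$, and put $B_a=\{k\in I:L_k=w_a\}$. The sets $E_a$ partition $\Delta$ up to a null set. By Lemma~\ref{lem:linear}, any $h$ with confusion matrix $C$ is supported on $B_a$ a.e.\ on $E_a$. Hence
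\begin{equation}\label{eq:split}
(C_k)_{k\in B_a}\in\cC_{B_a}(\nu|_{E_a})\qquad(a=1,\dots,g),
\end{equation}
and each $\nu|_{E_a}$ is diffuse. If weighted classifiers $f_a$ with labels in $B_a$ attain the matrices in~\eqref{eq:split}, then their stack attains $C$.

\paragraph{Parts (a) and (c).}
We prove the following claim by induction on $|I|$. For diffuse $\nu$ and $k_0\in I\subseteq[K]$, every $C\in\cC_I(\nu)$ is attained by a weighted classifier with labels in $I$, one row for $k_0$, and at most two rows for each other class.

If $|I|=1$, a single row suffices. Let $|I|\ge2$. If $C$ is inner, number the elements of $I$ so that $k_0$ is last and apply Lemma~\ref{lem:inner}. If $C$ is not inner, the supporting hyperplane theorem in $A_I(\nu)$ gives a functional $\dprod{L,\cdot}$ that is nonconstant on $A_I(\nu)$ and is minimized over $\cC_I(\nu)$ at $C$. The rows of $L$ are then not all equal, so each $B_a$ is a proper subset of $I$. Apply the induction hypothesis to~\eqref{eq:split}, prescribing $k_0$ in the group that contains it, and stack the results. This proves the claim, and with it part (a).

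For (c), split along the given $L$ and apply the claim to each group. The stack has at most $\sum_a(2|B_a|-1)=2K-g$ rows, and its first level is as stated.

\paragraph{Part (b).}
If $\dprod{L,\cdot}$ is constant on $\cC_m$, then Lemma~\ref{lem:linear} gives $\max_k\dprod{L_k,z}=\min_k\dprod{L_k,z}$ a.e. Since $\mu_m$ is diffuse, all rows of $L$ are equal. Thus the affine hull of $\cC_m$ is $A_{[K]}(\mu_m)$. Relative interior points are therefore inner, and Lemma~\ref{lem:inner} applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The \emph{cell} of a row $r$ is the set of $z\in\Delta$ at which it is selected. It is defined by weak or strict lexicographic inequalities between the vector $(\dprod{L^t_r,z})_{t\le T}$ and the corresponding vectors of the other rows. Cells are therefore convex Borel sets, and they are pairwise disjoint.

\paragraph{Part (a).}
Every row of $C^\circ$ equals $\pi/K$, where $\pi=\int z\,d\mu$. So each class is predicted on a set of measure $1/K$ with barycenter $\pi$, and in particular it has a row. In finite dimension, the barycenter of a probability measure carried by a convex set belongs to that set. If a class has exactly one row, the cell of that row therefore contains $\pi$. This can happen for at most one class.

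\paragraph{Part (b).}
Define $B_a$ and $E_a$ from $L$ as above. Let $C^\circ$ be the confusion matrix of the classifier that guesses uniformly in $B_a$ on $E_a$. It minimizes $\dprod{L,\cdot}$ by Lemma~\ref{lem:linear}. Its rows are equal within each group $B_a$, and $p=\min_k\dprod{\one,C^\circ_k}$ is positive.

There is $\beta>0$ such that $\mu\{|\dprod{v,z}|\le\beta\}\le p/2$ for every unit vector $v$. Otherwise there would be $\beta_i\to0$ and unit vectors $v_i\to v$ with $\mu\{|\dprod{v,z}|\le\beta_i+\norm{v_i-v}\}>p/2$. This would give $\mu\{\dprod{v,z}=0\}\ge p/2$, contrary to Assumption~\ref{ass:diffuse}.

Let $D$ be the confusion matrix of a weighted classifier with fewer than $2K-g$ rows, and suppose $\norm{D-C^\circ}_1<p/2$. Every class is then predicted with probability at least $p/2$, and so has a row. At least $g+1$ classes have exactly one row, so two of them, $j$ and $k$, lie in the same group. Their rows differ at some level, since both are sometimes selected. Let $v$ be the normalized difference, row of $j$ minus row of $k$, at the first such level. Then $\dprod{v,z}\le0$ on the cell of $j$ and $\dprod{v,z}\ge0$ on the cell of $k$. The union $U$ of the two cells has measure at least $p$. Using $C^\circ_j=C^\circ_k$, we obtain
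\[
\norm{D-C^\circ}_1\ge\dprod{v,D_k-D_j}=\int_U|\dprod{v,z}|\,d\mu\ge\beta p/2 .
\]
In all cases, $\norm{D-C^\circ}_1\ge\min\{1,\beta\}\,p/2$. \qed

\subsection{Proof of Proposition~\ref{prop:monotone}}

The maximizers of $\Psi$ over $\cC$ form a nonempty compact set. Choose one with the largest sum of diagonal entries, and run the induction in the proof of Theorem~\ref{thm:main} on each slice. At any stage $(I,\nu)$, replacing the rows indexed by $I$ with another element of $\cC_I(\nu)$ leaves the whole tensor feasible.

Suppose that the current matrix is inner and that $I$ contains distinct classes $j$ and $k$. We could then add a small $\epsilon>0$ to entry $(j,j)$ and subtract it from entry $(k,j)$. This would increase the diagonal sum without decreasing $\Psi$, a contradiction. So the induction only splits, and it ends with one row per class. \qed

\subsection{Proof for Example~\ref{ex:ties}}\label{app:ties}

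Use the coordinates $y_i=z_i-1/K$ for $i\le d=K-1$. Let $f_d(y)$ be the first $i$ with $y_i<0$, or $d+1$ if there is none.

Any $h$ with the same confusion matrix as $f_d$ equals $f_d$ a.e. Indeed, suppose that they agree on the classes before $i\le d$. Then $h_i$ vanishes a.e.\ outside $\{y_1,\dots,y_{i-1}\ge0\}$. The integral $\int h_iy_i\,d\mu$ is determined by the confusion matrix, and its value is the least possible under this restriction. This forces $h_i$ to be the indicator of $\{f_d=i\}$ a.e.

After deleting repeated rows that are never selected, it remains to prove the following. If the minimizer of a labeled family of distinct affine functions has label $f_d$ a.e.\ on a cube $(-a,a)^d$, then the family has at least $2^d$ members. This is clear for $d=0$.

For $d\ge1$, write $y=(y_1,y')$ and group the functions by their restriction to $y_1=0$. The members of a group have the form $\varphi(y')+\kappa y_1$ with a common $\varphi$. Call a group active if its $\varphi$ is the unique smallest restriction at some $y'$ in the cube with nonzero coordinates. Almost every $y'$ is such a point for some group.

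Fix such a $y'$ and a small $t>0$. Near $(t,y')$ the unique minimizer is the member of the group with the least $\kappa$, so its label is $1+f_{d-1}(y')$. Near $(-t,y')$ it is the member with the greatest $\kappa$, so its label is $1$. Every active group therefore has at least two members. Label each active restriction by one less than the label of its member with the least $\kappa$. The resulting family computes $f_{d-1}$ a.e., so by induction there are at least $2^{d-1}$ active groups. \qed

\section{Proof of Theorem~\ref{thm:atomless}}\label{app:atomless}

We adapt the usual inductive proof of Carath\'eodory's theorem, with a threshold in place of the mixing weight.

\paragraph{Part (a).}
If $Z$ and $Z'$ are independent with law $\mu$, then $Z\ne Z'$ almost surely. By Fubini's theorem, there is $u\in\bR^K$ with $\dprod{u,Z}\ne\dprod{u,Z'}$ almost surely. Hence $\dprod{u,Z}$ has no atoms.

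Fix a target $C\in\cC_{[K]}(\mu)$. Start with $K$ \emph{original} rows, one per class, and a single zero level. We will add rows and levels. Let $S(z)$ be the set of labels of the rows that survive all current levels, and write $\cC(S)=\cC(\mu,S)$. We use two operations.
\begin{itemize}
\item \emph{Filtering by $L$} appends a level on which every row labeled $k$ is $L_k$. By Lemma~\ref{lem:linear}, this replaces $\cC(S)$ with its subset minimizing $\dprod{L,\cdot}$.
\item \emph{Thresholding class $b$ at $t$} adds a row labeled $b$ that copies the original row $b$ on all current levels. It then appends a level on which the new row is $u-t\one$ and all other rows are zero.
\end{itemize}
Both operations preserve the property that, for a.e.\ $z$, the survivors are either original rows only or a single added row. Outside a null set, thresholding therefore replaces $S$ with
\[
S_t(z)=\begin{cases}\{b\}&\text{if }b\in S(z)\text{ and }\dprod{u,z}<t,\\ S(z)&\text{otherwise.}\end{cases}
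\]

Suppose that $C\in\cC(S)$ and $d=\dim\cC(S)>0$. We show that one thresholding and at most one filtering lower the dimension while keeping $C$ feasible. Choose $b$ such that row $b$ is not constant on $\cC(S)$, and choose $t_1>\max_{z\in\Delta}\dprod{u,z}$. Each $S_{t_1}(z)$ either equals $\{b\}$ or omits $b$. Thus row $b$ is constant on $\cC(S_{t_1})\subseteq\cC(S)$, and $\dim\cC(S_{t_1})<d$.

By Lemma~\ref{lem:linear}, the support functions $\sigma_t(G)=\max_{D\in\cC(S_t)}\dprod{G,D}$ satisfy
\begin{equation}\label{eq:cont}
|\sigma_t(G)-\sigma_{t'}(G)|\le2\norm G\,\mu\{t\le\dprod{u,z}<t'\}\qquad(t<t').
\end{equation}
They are therefore continuous in $t$, uniformly over $\norm G=1$. We have $C\in\cC(S_t)$ if and only if $\dprod{G,C}\le\sigma_t(G)$ for all $G$. So the set of such $t$ is closed, and it contains all sufficiently negative $t$. Let $t^*$ be its largest element not exceeding $t_1$, and threshold $b$ at $t^*$.

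If $\dim\cC(S_{t^*})<d$, we are done. Otherwise $t^*<t_1$, and $\cC(S_{t^*})$ has the same affine hull as $\cC(S)$. Write this hull as $C+H$ with $H$ a linear space. Suppose that $C$ were in the relative interior of $\cC(S_{t^*})$. Then $\sigma_{t^*}(G)-\dprod{G,C}$ would be bounded below by a positive constant over unit $G\in H$. By~\eqref{eq:cont}, the same would hold for some $t\in(t^*,t_1]$. As $\cC(S_t)\subseteq C+H$, this would give $C\in\cC(S_t)$, contradicting the choice of $t^*$. So $C$ is on the relative boundary of $\cC(S_{t^*})$. Filtering by a functional that supports this set at $C$ and is nonconstant on it lowers the dimension.

Initially $\dim\cC(S)\le K(K-1)$. After at most $K(K-1)$ added rows we have $\cC(S)=\{C\}$, so the classifier built attains $C$. It has at most $K+K(K-1)=K^2$ rows.

\paragraph{Part (b).}
Let $W$ be the linear span of the support of $\mu$. By hypothesis, a linear function that vanishes on a set of positive measure vanishes on $W$. Join two classes $j,k$ by an edge if $\mu\{z:j,k\in S(z)\}>0$. By Lemma~\ref{lem:linear}, $\dprod{L,\cdot}$ is constant on $\cC(S)$ if and only if $L_j-L_k\perp W$ for every edge. Hence $\dim\cC(S)=(K-\kappa)\dim W$, where $\kappa\in[K]$ is the number of connected components. This quantity can decrease at most $K-1$ times, so the construction in (a) adds at most $K-1$ rows.

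\paragraph{Part (c).}
Let $z_0$ be an atom. No other point of $\Delta$ is a multiple of $z_0$. By Fubini's theorem, there is $v\perp z_0$ such that $\dprod{v,z}\ne0$ for a.e.\ $z\ne z_0$. Let $h$ predict class $1$ where $\dprod{v,z}<0$, class $2$ where $\dprod{v,z}>0$, and each with probability $1/2$ elsewhere.

Any $f:\Delta\to\Delta$ with the same confusion matrix minimizes $\int f_1(z)\dprod{v,z}\,d\mu$. Hence $f_1=h_1$ a.e.\ outside $\{z_0\}$. Since also $\int f_1\,d\mu=\int h_1\,d\mu$, we get $f_1(z_0)=1/2$. Thus $f$ is not deterministic. \qed

\section{Rounding Method -- Algorithm and Consistency}

\subsection{Proof of Proposition~\ref{prop:round}}\label{app:round}

The procedure $\textsc{Round}(B,P,p)$ takes a set $B$ of classes, a set $P$ of sample points, and labels $p_i\in\Delta(B)$ for $i\in P$. The first call uses all classes and all points. Within a call, number the points $1,\dots,|P|$ by increasing first coordinate.
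\begin{enumerate}
\item Choose $b\in B$. If $p_i=e_b$ for all $i\in P$, return the constant classifier $b$, which has one row. This covers the cases $|B|=1$ and $P=\emptyset$.
\item Let $Q_t$ be the polytope of those $q\in\Delta(B)^P$ with $\sum_iq_iz_i^\top=\sum_ip_iz_i^\top$ and $q_1=\dots=q_t=e_b$. Find the largest $t$ such that $Q_t\ne\emptyset$.
\item Maximize $q_{t+1,b}$ over $Q_t$. Take an optimal vertex $q$, and optimal dual multipliers $L\in\bR^{B\times K}$ for the constraint on $\sum_iq_iz_i^\top$. Define $w_a$, $B_a$ and $E_a$ from $L$ as in the proof of Theorem~\ref{thm:main}.
\item Discard point $t+1$. Also discard each later point for which $q_i$ is not a basis vector or $z_i$ lies in no $E_a$. Let $P_a$ consist of the remaining points $i>t+1$ with $z_i\in E_a$.
\item Let $f'$ be the stack of the classifiers $\textsc{Round}(B_a,P_a,q)$ under the vectors $w_a$. Return the stack of the constant classifier $b$ and $f'$ under the vectors $e_1-\theta\one$ and $0$, where $\theta$ is the first coordinate of $z_{t+1}$.
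\end{enumerate}

\paragraph{Correctness and size.}
In step 2 we have $p\in Q_0$. Every $q\in Q_0$ satisfies $\sum_iq_{ib}=\sum_ip_{ib}<|P|$, so $0\le t<|P|$. By linear programming duality, the vertex $q$ maximizes
\[
q_{t+1,b}-\sum_{i>t}\sum_{k\in B}q_{ik}\dprod{L_k,z_i}
\]
over all choices of $q_i\in\Delta(B)$ for $i>t$. If all rows of $L$ were equal, this would force $q_{t+1}=e_b$, contrary to the choice of $t$. So there are at least two groups $B_a$. The same maximization shows that $q_i$ is supported on $B_a$ for $i\in P_a$, so the recursive calls are valid.

By induction, the output has at most $1+\sum_a(2|B_a|-1)\le2|B|-1$ rows. Every call that passes step 1 splits its set of classes, so there are at most $K-1$ such calls.

\paragraph{Error.}
Freeze each discarded point at its current label $q_i$. The sum $\sum_iq_iz_i^\top$ over the whole sample never changes during the procedure. The output classifier agrees with the final label of every point that is never discarded. Each discarded point therefore contributes at most $2$ to the $\ell_1$ error, and the other points contribute nothing.

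In the nonnegative variables $(q_i)_{i>t}$, the polytope $Q_t$ is defined by $|P|-t$ normalizations and $K(|B|-1)$ further equations, since the equations for class $b$ follow from the others. A vertex has at most $|P|-t+K(|B|-1)$ nonzero coordinates. Hence at most $K(K-1)$ of its labels are not basis vectors.

A point in no $E_a$ satisfies $\dprod{L_j-L_k,z_i}=0$ for two classes $j,k$ separated in the current call. By linear independence, each such pair accounts for at most $K-1$ points, and each pair is separated at most once. The total number of discarded points is thus at most
\[
(K-1)\big(1+K(K-1)\big)+(K-1)\binom K2\le\tfrac32K^3 .
\]

\paragraph{Running time.}
Each call solves $O(N)$ linear programs with at most $NK$ variables. The labels passed to recursive calls are basis vectors, so the right-hand sides there are sums of input points. All the programs therefore have polynomial size. \qed

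\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

Fix an output, and put $Z=\widehat\eta(X)$ and $z_i=\widehat\eta(x_i)$. The law of $Z$ is diffuse, so the hypotheses of Proposition~\ref{prop:round} hold almost surely. For a classifier $h$, define
\[
\xi(h)=\Big\lVert\frac1N\sum_ih(x_i)z_i^\top-\bE\big[h(X)Z^\top\big]\Big\rVert_1 .
\]
Every $h$ also satisfies $\norm{\bE[h(X)Z^\top]-C(h)}_1\le\varepsilon$.

Let $\mathcal F$ be the set of weighted classifiers with $R=2K-1$ rows. It contains those with fewer rows, since rows may be repeated. On any $n$ points, each $f\in\mathcal F$ agrees with a plain classifier. Its predictions there are determined by the labels $\lambda$ and the signs of at most $nR^2$ linear forms in the $RK$ matrix entries. The standard bound on the number of faces of a hyperplane arrangement gives at most $K^R(c_1n)^{RK}$ prediction patterns, where $c_1$ is an absolute constant. Consequently, the sets
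\[
\{(z,y):(f(z),y)\in J\},\qquad f\in\mathcal F,\quad J\subseteq[K]^2,
\]
can shatter $n$ points only if $2^n\le2^{K^2}K^R(c_1n)^{RK}$. Their VC dimension is thus $O(K^2\log K)$.

For a class of sets of VC dimension $d$, the expected uniform deviation between empirical and true probabilities is $O(\sqrt{d/N})$~\cite[Chapters 3--4]{devroye01}. To apply this, draw auxiliary labels $y_i\sim z_i$, so that $\bE[e_{y_i}\mid z_i]=z_i$. By Jensen's inequality, replacing the factor $z_i^\top$ with $e_{y_i}^\top$ in the definition of $\xi$ can only increase $\bE\sup_{f\in\mathcal F}\xi(f\circ\widehat\eta)$. The $\ell_1$ distance between two distributions on $[K]^2$ is twice their largest difference on a set $J$. Hence
\[
\bE\sup_{f\in\mathcal F}\xi(f\circ\widehat\eta)=O\Big(\sqrt{K^2\log K/N}\Big).
\]

Let $h^*$ be a Bayes optimal classifier, which exists by Lemma~\ref{lem:linear}. Since $\norm{h^*(x)z^\top}\le1$ and $\norm\cdot_1\le K\norm\cdot$ on $K\times K$ matrices, we have $\bE\,\xi(h^*)\le K/\sqrt N$. Changing one instance changes either deviation by at most $2/N$. McDiarmid's inequality and a union bound show that, with probability at least $1-\delta$, both deviations are at most
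\[
\xi_0=c\sqrt{\big(K^2\log K+\log(M/\delta)\big)/N}
\]
for all outputs.

On this event, let $p^*$ consist of the labels $h^{*m}(x_i)$. In the norm $\max_m\norm{\cdot}_1$, the tensor $\widehat C(p^*)$ is within $\varepsilon+\xi_0$ of $C(h^*)$. By Proposition~\ref{prop:round}, $C(\widehat h)$ is within $r=\varepsilon+\xi_0+3K^3/N$ of $\widehat C(p)$. Therefore
\[
\cU_\Psi(\widehat h)\ge\Psi(\widehat C(p))-\omega(r)\ge\Psi(\widehat C(p^*))-\gamma-\omega(r)\ge\cU^*_\Psi-\gamma-2\omega(r),
\]
as claimed. \qed

\paragraph{Making the estimate diffuse.}
Suppose that $s(X)\in[0,1]$ has no atoms, and let $\zeta(x)\in\Delta$ be the vector of $\mathrm{Binomial}(K-1,s(x))$ probabilities. For $v\ne0$, $\dprod{v,\zeta}$ is a nonzero polynomial in $s$, so $\zeta(X)$ has a diffuse law. A law on $\Delta$ is diffuse exactly when $K$ independent draws from it are almost surely linearly independent. The determinant of $K$ independent copies of $(1-\alpha)\widehat\eta^m(X)+\alpha\zeta(X)$ is a polynomial in $\alpha$ that is almost surely nonzero at $\alpha=1$. By Fubini's theorem, this perturbed estimate has a diffuse law for almost every $\alpha\in(0,1)$. Using it in place of $\widehat\eta^m$ increases $\varepsilon$ by at most $2\alpha$.

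\end{document}
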